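# The Price of Maximal Conservativity in Software Model-Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether *maximally conservative* refinement, the heuristic that Tsukada and Unno identified as the core of property-directed reachability (PDR), can be made to succeed on every program that has an inductive invariant. We consider quantifier-free languages with decidable validity and interpolation, and backends that answer every refinement query. Over any structure with a finite signature and a pairing function, the answer is exact: a computable backend of this kind exists if and only if uniform interpolants are computable. Over integer arithmetic with one uninterpreted function, every such backend solves the halting problem. Over linear integer arithmetic a computable one exists, but it cannot be built from an interpolation operator that sees only the two sets to be separated. Allowing lemmas that are merely *relatively inductive* removes these obstacles.

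## 1 Introduction

A software model-checker proves a program safe by refining a candidate proof until it yields an inductive invariant. Safety is undecidable, so the checker cannot always terminate. Two guarantees remain possible. It is *refutationally complete* if it finds a counterexample whenever one exists. It is *relatively complete* if it finds a proof whenever its constraint language can express an invariant.

Tsukada and Unno [2022] describe model-checkers as search strategies for cyclic proofs. They single out one heuristic, *maximal conservativity*: when a partial proof must be repaired, keep as long a prefix of it as possible. They show that lazy abstraction [McMillan 2006] with this heuristic, called Impact/mc, corresponds to a simplified form of PDR [Bradley 2011; Hoder and Bjørner 2012]. They also obtain refutational completeness from model-based projection.

This paper studies the other guarantee. For unrestricted refinement, relative completeness is a matter of choosing interpolants well [Jhala and McMillan 2006]. Can maximally conservative interpolants be chosen equally well?

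The difficulty is that a cut formula is changed only when it contains an unsafe state. A state can be safe and yet belong to no expressible invariant. If such a state enters the first cut formula, no counterexample ever asks for its removal.

A backend has two ways to avoid this. It can refuse to generalize, by returning strongest interpolants. Or it can deliberately keep unsafe states in a cut formula, so that it will be asked to repair that formula later. Our main theorem shows that, given pairing, no strategy works unless the first one is available.

We assume throughout that the language is quantifier-free, with decidable validity and interpolation, and that backends answer every query. The results are as follows.

- Over integer arithmetic with an uninterpreted function, every relatively complete maximally conservative backend computes the halting problem (Theorem 4.1). The same holds for PDR with lemma propagation but without relative induction, provided that its rounds terminate (Corollary 4.2).
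- Over a structure with a finite signature and pairing, a computable relatively complete maximally conservative backend exists if and only if uniform interpolants are computable (Theorem 5.1). When all elements are denoted by terms, this says that model-based projection is computable (Corollary 5.8).
- Over linear integer arithmetic, the inductive refinement algorithm of Tsukada and Unno is relatively incomplete with every interpolation operator that sees only the sets to be separated, computable or not (Theorem 6.1).
- With relative induction, a simple rule for choosing lemmas gives both kinds of completeness (Theorem 7.1).

Thus relative induction, which the simplified PDR omits, changes which convergence guarantees are attainable.

**Organization of this paper.** Section 2 fixes the definitions, and Section 3 constructs complete backends. Section 4 treats uninterpreted functions, Section 5 proves the characterization, and Section 6 treats linear arithmetic. Section 7 adds relative induction. Sections 8 and 9 discuss related and future work.

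## 2 Background

### 2.1 Constraint languages and programs

A *language* consists of a signature and a class of structures. *Formula* always means quantifier-free formula, and $\models$ is entailment in the class. We make two standing assumptions.

1. Validity of formulas is decidable.
2. If $A(u,y)\models B(y,v)$, there is a formula $\psi(y)$ with $A\models\psi\models B$.

Letters such as $u,y,v$ stand for tuples of variables. Interpolants are computable by enumeration.

A *consequence* of $A(u,y)$ is a formula $\theta(y)$ with $A\models\theta$. A *cover*, or *uniform interpolant*, is a consequence that entails all consequences [Gulwani and Musuvathi 2008]. *Covers are computable* if an algorithm returns one for every $A$ and every choice of $y$.

A *program* is a triple of formulas $\iota(x)$, $\tau(x,x')$ and $\alpha(x)$, giving the initial states, the transitions and the assertion. A *state* is a structure together with a value for $x$. Transitions do not change the structure. We identify formulas with sets of states, and write $\mathrm{post}(\varphi)$ for the set of successors of $\varphi$.

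An *error path* is a path ending outside $\alpha$. A state is *safe* if no error path starts from it, and a set is safe if all its states are. The program is safe if $\iota$ is. An *invariant* is a formula $I$ with $\iota\subseteq I\subseteq\alpha$ and $\mathrm{post}(I)\subseteq I$. Invariants are safe.

Let $W_m$ be the set of states with no error path of length exactly $m$. Then $W_0=\alpha$, and
$$\varphi\subseteq W_{m+1}\iff \mathrm{post}(\varphi)\subseteq W_m .$$
Since $W_m$ has a universally quantified definition, $\varphi\subseteq W_m$ is decidable. We fix a computable enumeration $\chi_1,\chi_2,\dots$ of the formulas in $x$.

### 2.2 Maximally conservative refinement

Following Tsukada and Unno [2022], we represent a partial proof by its sequence of cut formulas $\varphi_0,\dots,\varphi_n$, where $\varphi_0=\iota$ and $\mathrm{post}(\varphi_i)\subseteq\varphi_{i+1}$. A *refinement* is another such sequence $\varphi'_0,\dots,\varphi'_n$ with $\varphi'_i\subseteq\varphi_i$ and $\varphi'_n\subseteq\alpha$.

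A refinement is *$k$-conservative* if $\varphi'_i=\varphi_i$ for all $i\le k$. It is *maximally conservative* if it is $k$-conservative for the largest possible $k$.

**Lemma 2.1.** *A $k$-conservative refinement exists if and only if $\varphi_k\subseteq W_{n-k}$.*

*Proof.* Every refinement has $\varphi'_i\subseteq W_{n-i}$, by downward induction on $i$. Conversely, suppose $\varphi_k\subseteq W_{n-k}$ and keep $\varphi_0,\dots,\varphi_k$. For $i=k+1,\dots,n$ in turn, interpolation gives $\varphi'_i$ with
$$\mathrm{post}(\varphi'_{i-1})\ \subseteq\ \varphi'_i\ \subseteq\ \varphi_i\cap W_{n-i}. \tag{1}$$
∎

A *backend* receives a program and a partial proof that has a refinement, and it must return a refinement. It sees the whole program and may use unlimited resources. It is *maximally conservative* if all its answers are.

The *run* of a backend on a program first checks $\iota\subseteq\alpha$. It then performs *rounds* $n=1,2,\dots$ as follows.

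1. If $\iota\not\subseteq W_n$, report a counterexample.
2. Append $\varphi_n=\top$, and replace the sequence by the backend's refinement.
3. If $\varphi_a\subseteq\varphi_0\vee\dots\vee\varphi_{a-1}$ for some $1\le a\le n$, *succeed*.

In step 3 the partial proof closes into a cyclic proof, and $J=\bigvee_{i<a}\varphi_i$ is an invariant. It contains $\varphi_0,\dots,\varphi_a$, and hence always contains $\varphi_1$. With a maximally conservative backend, this procedure is Impact/mc.

**Lemma 2.2.** *After round $n$ we have $\varphi_1\subseteq W_0\cap\dots\cap W_{n-1}$. A maximally conservative backend leaves $\varphi_0,\dots,\varphi_k$ unchanged in round $n$ if $\varphi_k\subseteq W_{n-k}$. In particular, once $\varphi_k$ is safe, these formulas never change again.*

*Proof.* Round $m$ establishes $\varphi_1\subseteq W_{m-1}$, and later rounds only strengthen $\varphi_1$. The rest follows from Lemma 2.1. ∎

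**Definition 2.3.** A backend is *complete* if its run succeeds on every program that has an invariant.

*Remark 2.4.* Letting the backend remember earlier rounds adds nothing, since it can recompute them from the program. Our negative results remain true under the stricter success test $\varphi_a\subseteq\varphi_b$ for some $b<a$. Our positive constructions meet that test.

## 3 Complete Backends

We first record what is possible. The last case formalizes the strategy of refusing to generalize.

**Proposition 3.1.** *In every language:*

1. *some computable backend is complete;*
2. *some complete maximally conservative backend is computable from the halting problem;*
3. *if covers are computable, some computable maximally conservative backend is complete.*

*Proof.* (1) In round $n$, if $\chi_1,\dots,\chi_n$ include an invariant, conjoin the first one to $\varphi_1,\dots,\varphi_n$. Otherwise return any refinement. After two rounds of the first kind, the last two cut formulas are equivalent.

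For (2) and (3), return the input unchanged if $\alpha$ is valid. If $\varphi_{n-1}\not\subseteq W_1$, return any maximally conservative refinement. In the remaining case it suffices to choose $\varphi_n$ between $\mathrm{post}(\varphi_{n-1})$ and $\alpha$.

(2) Ask the oracle whether some invariant contains $\varphi_{n-1}$. If so, choose the first one. Otherwise choose any interpolant. On a program with an invariant we get $\varphi_1=\varphi_2$.

(3) Choose the first invariant among $\chi_1,\dots,\chi_n$ that contains $\varphi_{n-1}$, if there is one. Otherwise choose a cover of $\varphi_{n-1}(x)\wedge\tau(x,x')$ with respect to $x'$.

Suppose that $I$ is an invariant. As long as covers are chosen, every cut formula entails $I$. So some round chooses an invariant, unless the run has already succeeded. The next round chooses the same invariant, because an earlier one containing it would have been preferred before. ∎

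## 4 Integers with an Uninterpreted Function

In this section the language is linear integer arithmetic with division by constants, together with an uninterpreted $f:\mathbb Z\to\mathbb Z$. It is decidable and has interpolation [Bruttomesso et al. 2012, Corollary 3.4 and §4.1]. It lacks covers, and our initial condition is essentially the counterexample of Calvanese et al. [2020].

### 4.1 Complete backends solve the halting problem

We use one property of formulas.

> (L) If $\psi$ has at most $N$ occurrences of $f$, then for every state $s$ there is $j\in\{0,\dots,N\}$ such that resetting $f(j)$ to $0$ does not change the truth of $\psi$ at $s$.

Indeed, any $j$ that is not the value of an argument of $f$ in $\psi$ will do.

**Theorem 4.1.** *In this language, every complete maximally conservative backend computes the halting problem.*

*Proof.* Let $M$ be a deterministic two-counter machine with initial configuration $m_0$. The program $P_M$ has variables $p,b,i,t$ and a tuple $m$ holding a configuration. Its initial condition and assertion are
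$$\iota:\ p=0\wedge 0\le i<b\wedge f(i)=0,\qquad \alpha:\ p\ne4 .$$
Its transitions are listed below. Variables that are not mentioned keep their values.

| $p$ | Guard | Effect |
|---|---|---|
| $0\to1$ | | $i,t,m:=0,0,m_0$ |
| $1\to1$ | | none |
| $1\to1$ | $m$ is not halting | $m:=\mathrm{next}(m)$, $t:=t+1$ |
| $1\to2$ | $m$ is halting and $b\le t$ | $i:=0$ |
| $2\to2$ | $f(i)\neq0$ | $i:=i+1$ |
| $2\to3$ | $i\ge b$ | $i:=0$ |
| $3\to3$ | $f(i)\ne0$ | $i:=i+1$ |
| $3\to4$ | | $i:=$ any $j$ with $0\le j<i$ and $f(j)=0$ |

Let $Z$ consist of the states with $p=4$, and those with $p=3$ for which $f$ has a zero in $[0,i)$. No transition enters $Z$ from outside, and every state of $Z$ has an error path of length at most one. Hence the safe states are exactly $W_0\cap W_1$, and $P_M$ is safe.

By Lemma 2.2, $\varphi_1$ is safe after round 2 and never changes again. Let $N$ be the number of occurrences of $f$ in it. Let $s$ be the state with
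$$f\equiv1,\quad p=1,\quad b=N+1,\quad i=t=0,\quad m=m_0 .$$
Resetting $f(j)$ to $0$, for any $0\le j\le N$, turns $s$ into a successor of an initial state. So $s\in\varphi_1$ by (L).

Suppose that $M$ halts after $K$ steps, through configurations $m_0,\dots,m_K$. Put
$$\mathrm{Zero}(a):=\bigvee_{0\le j<K}\big(a\le j<b\wedge f(j)=0\big).$$
Then the following formula is an invariant:
$$\iota\ \vee\ \Big(p=1\wedge\bigvee_{0\le k\le K}(t=k\wedge m=m_k)\wedge\big(b\le K\Rightarrow\mathrm{Zero}(0)\big)\Big)\ \vee\ \big(p=2\wedge\mathrm{Zero}(i)\big).$$
By completeness the run succeeds, with an invariant $J\supseteq\varphi_1\ni s$.

Assume $K>N$. Then $s$ reaches states with $f\equiv1$, $p=3$ and arbitrarily large $i$. These states lie in $J$. Applying (L) to $J$ shows that $J$ meets $Z$, a contradiction.

Therefore $M$ halts if and only if it halts within $N$ steps. The number $N$ is obtained from two calls to the backend. ∎

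By Proposition 3.1(2), the halting problem also suffices.

### 4.2 Lemma propagation does not help

Implementations of PDR maintain increasing frames $\iota=F_0\subseteq\dots\subseteq F_n$. Round $n$ appends $F_n=\top$ and ends when $F_n\subseteq\alpha$. The run succeeds when $F_a\subseteq F_{a-1}$ for some $a\ge1$.

We say that an implementation works *without relative induction* if it strengthens frames only as follows. It conjoins to $F_1,\dots,F_k$ a formula $\psi$ with
$$\iota\cup\mathrm{post}(F_{k-1})\subseteq\psi, \tag{2}$$
and it takes $k=1$ only when $F_1$ contains an unsafe state. For $k\ge2$ there is no further restriction. This includes the rule (Conflict/PDR) of Tsukada and Unno [2022], and the propagation of lemmas from each $F_{k-1}$ with $k\ge2$ to $F_k$.

**Corollary 4.2.** *In the language of this section, every deterministic implementation without relative induction that finishes each round and is relatively complete computes the halting problem.*

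*Proof.* Run it on $P_M$. After round 2 we have $F_1\subseteq W_0\cap W_1$, so $F_1$ is safe and $k=1$ is never used again. Define $N$ and $s\in F_1$ as above.

The state $s$ is its own successor. For $k\ge2$ we therefore have $s\in\mathrm{post}(F_{k-1})$, so every later $\psi$ contains $s$. Thus $s$ stays in $F_1$ and belongs to the final invariant. The rest of the proof is unchanged. ∎

## 5 Relative Completeness and Covers

A structure *has pairing* if its signature includes $\mathsf{nil},\mathsf{cons},\mathsf{hd},\mathsf{tl}$, and these satisfy
$$\mathsf{hd}(\mathsf{cons}(a,b))=a,\qquad \mathsf{tl}(\mathsf{cons}(a,b))=b,\qquad \mathsf{cons}(a,b)\ne\mathsf{nil}. \tag{3}$$

**Theorem 5.1.** *Let the language be that of a single structure with a finite signature and pairing. A computable, complete, maximally conservative backend exists if and only if covers are computable.*

One direction is Proposition 3.1(3). For the other, fix such a backend. We shall extract a cover algorithm from it.

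The proof of Theorem 4.1 used a special feature of $P_M$: every unsafe state has an error path of length at most one. In general, a program that performs long computations also has meaningless intermediate configurations, and these may have arbitrarily long shortest error paths. A backend can keep some of them in $\varphi_1$ and postpone its real choice.

We prevent this by executing the critical computation *backwards*. A configuration can then complete that computation only if it lies on a genuine run.

### 5.1 Algorithms that query the structure

A *query algorithm* on a tuple $y$ is a Turing machine that may ask whether a formula it has written is true of $y$. It may accept, reject or run forever.

**Lemma 5.2.** *From a query algorithm $E$ one can compute a* machine *consisting of a tuple $z$ of variables, a ground initial value for $z$, a formula defining the accepting values, and finitely many assignments of terms in $y,z$ to $z$. The assignments have mutually exclusive formulas as guards, and none is enabled at an accepting value. For every $y$:*

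1. *The run of the machine is finite exactly when $E$ halts, and it reaches an accepting value exactly when $E$ accepts.*
2. *The run has at least as many steps as $E$. If $E$ halts within $m$ steps, the run has at most $h(m)$ steps, where $h$ does not depend on $y$.*

*Moreover, for each $m$ one can compute a formula in $y,z$ saying that $z$ is the $m$-th configuration of the run.*

*Proof.* By (3), the numerals $0=\mathsf{nil}$ and $j+1=\mathsf{cons}(\mathsf{nil},j)$ are distinct, and $\mathsf{cons}$ implements stacks of arbitrary elements. Represent control states and tape symbols by numerals, and each tape by two stacks.

Write queries in postfix notation and evaluate them on a further stack. This needs one group of assignments for each symbol of the signature, each connective, equality, and each variable of $y$. There are finitely many of these, and a query takes time linear in its length. The last assertion follows by unrolling the assignments. ∎

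### 5.2 Levels

Call $B(v,w)$ *normal* if it is satisfiable and entails $w\neq w_0$, where $w_0=(\mathsf{nil},\dots,\mathsf{nil})$. Normality is decidable.

It suffices to compute covers of normal formulas. An unsatisfiable formula has the cover $\bot$. For a satisfiable $B$, add a fresh variable $w_*$ to $w$, take a cover of $B\wedge w_*\ne\mathsf{nil}$, and substitute $\mathsf{cons}(\mathsf{nil},\mathsf{nil})$ for $w_*$.

For normal $B$, define a strictly decreasing chain of consequences. Let $\beta_0$ be $w\ne w_0$. Let $\beta_{t+1}$ be the conjunction of $\beta_t$ with the first consequence of $B$ that $\beta_t$ does not entail. The search for $\beta_{t+1}$ diverges exactly when $\beta_t$ is a cover. Every consequence of $B$ is entailed by some member of the chain.

The *level* of a tuple $w$ is the least $t$ such that $\beta_t$ is defined and false at $w$. It is infinite if there is no such $t$. The tuple $w_0$ has level $0$, and level $t$ is inhabited whenever $\beta_t$ is defined.

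Call $w$ *witnessed* if $B(v,w)$ holds for some $v$. Witnessed tuples have infinite level.

### 5.3 A self-referential program

Given any formula $A(u,y)$ and a normal $B(v,w)$, we construct a program $P$ from two query algorithms. Both refer to the run of the backend on $P$ itself. Write $\varphi^{(n)}$ for the formula $\varphi_1$ after round $n$ of that run, or for its final value if the run has already succeeded.

**Climb**, on input $(w,\hat w)$, alternates the steps of two threads and halts as soon as one of them does.

- *Thread 1.* For $t=0,1,\dots$: compute $\beta_{t+1}$; accept if $\beta_{t+1}(\hat w)$ is false; otherwise reject if $\beta_t(w)$ is false.
- *Thread 2.* Simulate the run on $P$. Accept if it succeeds, and otherwise never halt.

**Enter**, on input $y$, proceeds as follows.

1. Compute $\varphi^{(2)}$. Find the least $t$ such that $\varphi^{(2)}\wedge p\in\{2,3\}\wedge\beta_t(w)$ is unsatisfiable.
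2. Compute $\beta_{t+1}$. Find $r$ such that the machine for Climb makes at most $r$ steps whenever $w$ has level at most $t$.
3. Compute $\varphi^{(r+3)}$. Let $\theta(y)$ be the formula $\varphi^{(r+3)}(\mathrm{start}(y))$.
4. Search for a consequence $\theta'$ of $A$ with $\theta\not\models\theta'$.
5. Accept if $\theta'(y)$ is false, and reject otherwise.

Steps 1–4 do not depend on the input.

The program $P$ has variables $p,u,y,v,w,\hat w$ and the tuples $z_E,z_C$ of the machines for Enter and Climb. The state $\mathrm{start}(y)$ has $p=1$, the given $y$, the initial value of $z_E$, and $\mathsf{nil}$ everywhere else. The initial condition is $p=0\wedge A(u,y)$, and the assertion is $p\ne4$.

| $p$ | Guard | Effect |
|---|---|---|
| $0\to1$ | | move to $\mathrm{start}(y)$ |
| $1\to1$ | | one step of the machine for Enter on $y$ |
| $1\to2$ | $z_E$ is accepting | $w:=w_0$ |
| $2\to3$ | | choose any $\hat w$ and any accepting $z_C$ |
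| $3\to3$ | | replace $z_C$ by any of its *predecessors* under the machine for Climb on $(w,\hat w)$ |
| $3\to2$ | $z_C$ is initial | $w:=\hat w$ |
| $2\to4$, $3\to4$ | | choose $v$ with $B(v,w)$ |

The self-reference is justified by Kleene's recursion theorem. Let the two algorithms obtain "$P$" by applying the $e$-th partial computable function to $(A,B)$. The resulting program is a total computable function of $(e,A,B)$, since building it only compiles the algorithms. A fixed point $e$ gives a computable map $(A,B)\mapsto P$ as described.

### 5.4 Analysis of the program

Suppose that a path makes $j$ steps $3\to3$ and then a step $3\to2$. Read backwards, its values of $z_C$ are the first $j$ steps of the run of the machine for Climb on $(w,\hat w)$.

A *passage* is a path $2\to3\to\dots\to3\to2$. By the preceding observation, a passage from $w$ to $\hat w$ exists exactly when Climb accepts $(w,\hat w)$, and it is longer than that computation. Call the passage *late* if the acceptance is due to Thread 2. We use two facts.

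> (P1) Late passages exist only if the run succeeds. If it succeeds in round $N$, they have length at least $N$.
>
> (P2) A path without late passages that visits $p=2$ with $w$ of finite level does not go on to $p=4$.

Fact (P1) is immediate. For (P2), Thread 1 accepts only when $\hat w$ has finite level. So $w$ keeps a finite level along the path and is never witnessed.

**Lemma 5.3.** *The program $P$ is safe. Every $\varphi^{(n)}$ is computable from $A,B,n$ and is contained in $W_0\cap\dots\cap W_{n-1}$.*

*Proof.* If the run succeeds, $P$ has an invariant. Otherwise there is no late passage. An error path from $\iota$ would visit $p=2$ with $w=w_0$, contrary to (P2).

Hence no round reports a counterexample. The inclusion follows from Lemma 2.2, or from the safety of the final $\varphi_1$ if the run has already succeeded. ∎

**Lemma 5.4.** *If the run succeeds, every state with $p=2$ and $w=w_0$ is unsafe.*

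*Proof.* If $w$ has level $k$ and $\hat w$ has level $k+1$, Thread 1 accepts $(w,\hat w)$. So passages lead from $w_0$ to every inhabited finite level.

Let $\hat w$ be witnessed, and let Thread 2 accept after $L$ of its steps. We choose a reachable $w$ on which Thread 1 runs for more than $L$ steps.

- If the chain $(\beta_t)$ is infinite, take $w$ of finite level greater than $L$.
- If the chain ends with $\beta_K$, take $w$ of level $K$. Thread 1 then diverges while searching for $\beta_{K+1}$.

In both cases Climb accepts $(w,\hat w)$. After this passage, the step $2\to4$ is enabled. ∎

**Lemma 5.5.** *Step 1 of Enter terminates.*

*Proof.* We have $\varphi^{(2)}\subseteq W_1$. So no state of $\varphi^{(2)}$ with $p\in\{2,3\}$ has a witnessed $w$. By interpolation, some consequence of $B$ is inconsistent with $\varphi^{(2)}\wedge p\in\{2,3\}$. Some member of the chain entails that consequence. ∎

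Let $g(A,B)$ be the formula $\beta_t$ found in step 1. It is a total computable function of $A$ and normal $B$. The next lemma is the core of the proof.

**Lemma 5.6.** *If $g(A,B)$ is not a cover of $B$, then steps 2 and 3 of Enter terminate, and $\theta$ is a cover of $A$.*

*Proof.* By assumption, $\beta_{t+1}$ is defined. When $w$ has level at most $t$, Thread 1 halts by the end of iteration $t$. Only finitely many sequences of answers are possible up to that point, so the running time is bounded independently of $(w,\hat w)$. By Lemma 5.2, the bound $r$ exists. It is found by testing, for $r=0,1,\dots$, whether $\neg\beta_t(w)$ is consistent with a run of $r+1$ steps.

Step 3 terminates by Lemma 5.3. The formula $\theta$ is a consequence of $A$, because $\varphi_1$ always contains $\mathrm{post}(\iota)$.

Assume that $\theta$ is not a cover. Then step 4 finds $\theta'$. So Enter halts on every $y$ within a fixed number of steps, and accepts exactly when $\theta'(y)$ is false. By Lemma 5.2, the set
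$$\iota\ \vee\ \big(p=1\ \wedge\ \theta'(y)\ \wedge\ z_E\text{ occurs in the run of the machine for Enter on }y\big)$$
is defined by a formula, and it is an invariant. By completeness the run succeeds, say in round $N$ with invariant $J$.

We claim that no state $s\in\varphi^{(r+3)}$ has an error path of length less than $N$. Consider such a path. By (P1) it has no late passage, so by (P2) it never visits $p=2$ with $w$ of finite level.

This excludes $p\in\{0,1\}$ at $s$. We also have $s\in\varphi^{(2)}\subseteq\alpha$. Hence $p\in\{2,3\}$ at $s$, and step 1 shows that its $w$ has level at most $t$. So $p=3$ at $s$.

This $w$ is not witnessed. The path therefore makes $j\le r$ steps $3\to3$ and then arrives at $p=2$ with a new value $\hat w$. It cannot complete another passage, since that would produce a value of finite level. So it reaches $p=4$ while $w=\hat w$, which means that $\hat w$ is witnessed.

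But then the step $2\to4$ was enabled on arrival. Thus $s$ has an error path of length $j+2\le r+2$, contrary to Lemma 5.3. This proves the claim.

By the claim, $\varphi^{(r+3)}\subseteq W_{n-1}$ for all $1\le n\le N$. Lemma 2.2 shows that no round after round $r+3$ changes $\varphi_1$. Hence $\varphi^{(r+3)}\subseteq J$.

Choose $y$ satisfying $\theta\wedge\neg\theta'$. Then $\mathrm{start}(y)\in J$, and Enter accepts $y$. So $J$ contains a state with $p=2$ and $w=w_0$. That state is unsafe by Lemma 5.4, a contradiction. ∎

*Proof of Theorem 5.1.* There are two cases.

Suppose that, for some $A$, the formula $g(A,B)$ is a cover of $B$ for every normal $B$. Then $g(A,-)$ computes covers of normal formulas, which suffices.

Otherwise, for every $A$ there is a normal $B$ such that $g(A,B)$ is not a cover of $B$. Given $A$, we can find such a $B$ by dovetailing the searches for $\beta_{t+1}$. By Lemma 5.6, steps 1–3 of Enter then compute a cover of $A$. ∎

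### 5.5 Examples and model-based projection

**Example 5.7.** Both sides of Theorem 5.1 occur. Finite binary trees with selectors have effective quantifier elimination [Mal'cev 1971], and hence computable covers.

For the other side, consider the universal theory given by (3), the equations $\mathsf{hd}(\mathsf{nil})=\mathsf{tl}(\mathsf{nil})=\mathsf{nil}$, and
$$R(x,y)\Rightarrow y\ne\mathsf{nil}\wedge R(x,\mathsf{tl}(y)).$$
A *premodel* is like a model, except that $\mathsf{cons}$ may be partial. Every premodel extends to a model: repeatedly add fresh elements for the missing pairs, with $R$ false on them.

*Interpolation.* The union of two models over a common submodel is a premodel. So the theory has amalgamation, which implies interpolation [Bruttomesso et al. 2012, Theorem 3.2].

*A single structure.* The ground terms generate the same submodel in all models. By amalgamation and compactness, one model satisfies every satisfiable formula. We take the language of that model.

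*Decidability.* A satisfiable formula has a premodel of bounded size. Keep $\mathsf{nil}$ and the values of the subterms. Send every missing selector value to a new element $\infty$ that is fixed by both selectors, and make $R(x,\infty)$ true for all $x$.

*No cover.* Every formula $\mathsf{tl}^t(y)\ne\mathsf{nil}$ is a consequence of $R(x,y)$. Any single consequence holds at the start of an infinite $\mathsf{tl}$-chain of distinct elements with heads $\mathsf{nil}$. It still holds when the chain is cut off beyond the depth of its terms. So it is not a cover, and no computable maximally conservative backend is complete for this language.

A *model-based projection* [Komuravelli et al. 2014] for $A(u,y)$ maps each satisfying assignment to a formula in $y$ that is true under that assignment and entails $\exists u.A$. Its image must be finite.

**Corollary 5.8.** *In the setting of Theorem 5.1, suppose that every element is denoted by a ground term. Then the following are equivalent:*

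1. *Some computable maximally conservative backend is complete.*
2. *Quantifier elimination is effective.*
3. *Model-based projections are computable, uniformly in the formula.*

*Proof.* If a ground tuple $c$ does not satisfy $\exists u.A$, then $y\neq c$ is a consequence of $A$. So a cover is equivalent to $\exists u.A$, and Theorem 5.1 gives the equivalence of (1) and (2).

An eliminant is a constant model-based projection. Conversely, repeatedly project a satisfying assignment that the earlier projections miss. This process stops, and the disjunction of its results is an eliminant. ∎

Tsukada and Unno assume model-based projection in order to obtain refutational completeness. In the setting of Corollary 5.8, the same assumption is *necessary* for relative completeness, whatever backend is used.

## 6 Linear Arithmetic and Set-Based Interpolation

Linear integer arithmetic with division by constants has effective quantifier elimination. So Proposition 3.1(3) gives a complete maximally conservative backend. That backend inspects the program and searches for invariants itself. Could a good criterion for choosing interpolants do the job instead?

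The algorithm IndMCR of Tsukada and Unno [2022] takes the largest $k$ allowed by Lemma 2.1 and solves (1) for $i=k+1,\dots,n$. Each instance of (1) is a call to an interpolation operator, with a lower set and an upper set.

Call the operator *set-based* if the set it returns is determined by the lower and upper sets of the present call and of the earlier calls in the run. Strongest, weakest and shortest interpolants are examples, with ties broken in a fixed order. We do not require computability.

**Theorem 6.1.** *Over linear integer arithmetic, IndMCR is not complete with any set-based operator.*

*Proof.* The program $Q$ has states $(p,x,y)$ and the single initial state $(0,1,0)$. Its assertion fails exactly when $p=2$, $x=1$ and $y>0$. Put $s_*=(1,1,0)$. The transitions are
$$(0,x,y)\to(0,2x,y),\qquad (1,x,y)\to(1,2x,y+1),\qquad (1,x,y)\to(2,x,y),$$
$$(2,2x,y+1)\to(2,x,y),\qquad (p,x,y)\to s_*\quad\text{for }p\in\{1,2\}.$$
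The program $Q_c$ has the additional transition $(0,c,0)\to s_*$.

The state $s_*$ reaches exactly the states $(p,2^n,n)$ with $p\in\{1,2\}$ and $n\ge0$, so it is safe. Hence $Q$ and $Q_c$ have the same error paths and the same sets $W_m$.

*No invariant contains $s_*$.* Write such an invariant as a Boolean combination of linear inequalities and congruences, with all moduli dividing some $d>0$. For large $n$, every atom has the same truth value at $(2,2^n,n)$ and at $(2,2^n,n+d)$. The second state is unsafe, because it reaches $(2,1,d)$.

Suppose that the operator is complete. Its run on $Q$ succeeds, since $p=0$ is an invariant. Let $a$ be the least index passing the success test in the final sequence, and let $J=\bigvee_{i<a}\varphi_i$.

The invariant $J$ contains all states $(0,2^n,0)$. Definable sets of positive integers are ultimately periodic. So $J$ also contains $(0,c,0)$ for some $c>0$ that is not a power of two. The program $Q_c$ has the invariant
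$$p=0\ \wedge\ \Big(x>c\ \vee\bigvee_{2^n<c}x=2^n\Big).$$
Hence the run on $Q_c$ succeeds, with some index $a'$ and invariant $J'$. We show that $(0,c,0)\in J'$. This is a contradiction, because it implies $s_*\in J'$.

The two runs agree until the first call in which the lower sets differ. If there is no such call, they have the same final sequence and $J\subseteq J'$.

Otherwise, let that call have lower set $\mathrm{post}(\varphi_{i-1})$. Then $(0,c,0)\in\varphi_{i-1}$, and $s_*$ is not a successor of $\varphi_{i-1}$ in $Q$. So $\varphi_{i-1}$ has no state with $p\in\{1,2\}$, and it is safe in both programs. By Lemma 2.2, the sets $\varphi_0,\dots,\varphi_{i-1}$ are final in both runs.

If $a'\ge i$, then $\varphi_{i-1}\subseteq J'$. If $a'<i$, then $a'$ also passes the success test in the final sequence for $Q$, so $a\le a'$ and $J\subseteq J'$. In either case $(0,c,0)\in J'$. ∎

*Remark 6.2.* The failure is caused by conservativity. Suppose that every round solves (1) for all $i=1,\dots,n$. Then an operator can tell the round by counting calls. In rounds $2j-1$ and $2j$, let it return the upper set, intersected with $\chi_j$ whenever $\chi_j$ contains the lower set. If $\chi_j$ is an invariant, round $2j$ ends with $\varphi_{2j-1}=\varphi_{2j}=\chi_j$ as sets. This operator is computable, set-based and complete.

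## 7 Application: Making PDR Relatively Complete by Relative Induction

Bradley's IC3 [2011] weakens condition (2) by letting a lemma assume itself:
$$\iota\cup\mathrm{post}(F_{k-1}\wedge\psi)\subseteq\psi. \tag{4}$$
Every invariant satisfies (4), whatever the frames contain. This suggests a search principle in the spirit of Jhala and McMillan [2006].

**Principle.** Repair a frame with the earliest formula in the enumeration that is inductive relative to the preceding frame and excludes the relevant error paths.

The resulting procedure starts with $F_0=\iota$ and checks $\iota\subseteq\alpha$. Round $n$ is as follows.

1. If $\iota\not\subseteq W_n$, report a counterexample. Otherwise append $F_n=\top$.
2. For $k=1,\dots,n$: if $F_k\not\subseteq W_{n-k}$, take the first $\chi_j\subseteq W_{n-k}$ that satisfies (4), and conjoin it to $F_1,\dots,F_k$.
3. If $F_a\subseteq F_{a-1}$ for some $a\ge1$, succeed.

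**Theorem 7.1.** *In every language satisfying the standing assumptions, this procedure is sound, finishes each round, and reports a counterexample for every unsafe program. If $\chi_m$ is an invariant, it succeeds by round $m+2$.*

*Proof.* Condition (4) preserves $F_i\subseteq F_{i+1}$ and $\mathrm{post}(F_i)\subseteq F_{i+1}$. Each round ends with $F_n\subseteq\alpha$. So step 3 yields an invariant.

When step 2 treats index $k$, we have $F_{k-1}\subseteq W_{n-k+1}$. The earlier checks give $\iota\subseteq W_{n-k}$. Hence there is an interpolant between $\iota\cup\mathrm{post}(F_{k-1})$ and $W_{n-k}$. It satisfies (4), so the search terminates. Step 1 therefore finds an error path from $\iota$ if there is one.

An invariant $\chi_m$ is a valid choice in every search, so all chosen lemmas are among $\chi_1,\dots,\chi_m$. The sets of lemmas conjoined to $F_1,F_2,\dots$ form a descending chain of subsets of this $m$-element set. Among $m+2$ frames, two consecutive ones have the same lemmas. ∎

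The procedure meets every requirement of Corollary 4.2, except that it uses (4) in place of (2). Over integers with an uninterpreted function, that one conjunct separates a computable relatively complete procedure from a class that contains none.

## 8 Related Work

**Maximal conservativity.** The heuristic appears in Vizel and Gurfinkel [2014]. Tsukada and Unno [2022] relate it to PDR. That paper and its sequel [Tsukada and Unno 2024] study refutational completeness. Cimatti et al. [2014] point out that the interpolant-based generalization of Hoder and Bjørner does not exploit relative induction. Corollary 4.2 shows that, with uninterpreted functions, no computable choice of interpolants makes up for this.

**Complete refinement.** Jhala and McMillan [2006] obtain relative completeness by stratifying the language of interpolants, and Terauchi and Unno [2015] relax the stratification. Koenig et al. [2022] search for small relatively inductive lemmas within PDR. Proposition 3.1(1) and Theorem 7.1 are simple uses of these enumeration ideas, included for contrast. The contributions of this paper are the impossibility results and the characterization.

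**Lower bounds.** Feldman et al. [2020] prove exponential query lower bounds for finite-state invariant inference under restricted access to the transition relation. Theorems 4.1 and 5.1 concern termination, and they let the backend read the entire program. Shoham [2018] proves that the existence of a linear integer invariant is undecidable. We borrow from that work the idea of letting a counter machine determine whether an invariant is expressible.

**Covers.** Covers were introduced into verification by Gulwani and Musuvathi [2008]. Calvanese et al. [2020] describe their connection with model completions and show that they fail for integers with uninterpreted functions. We know of no earlier result that derives a cover algorithm from a convergence guarantee for a model-checker.

**Learning and computability.** The indistinguishability argument of Theorem 6.1 follows the pattern of Gold's [1967] results on learning from positive data. Angluin [1980] studies learners that change their hypothesis only when it is refuted. The final case distinction in the proof of Theorem 5.1 is of the kind used for the nonspeedup theorem [Beigel et al. 1993].

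## 9 Conclusion and Future Work

Maximal conservativity makes a safe cut formula permanent, even when that formula belongs to no invariant. Over structures with a finite signature and pairing, a computable backend can avoid this exactly when covers are computable. Over integers with an uninterpreted function, it cannot. Relative induction avoids the problem because it can remove safe states from earlier frames.

Two questions remain. First, we do not know whether Theorem 5.1 holds without pairing, which the proof uses to evaluate arbitrary formulas with finitely many variables. Second, practical implementations test relative induction only on a restricted set of candidates, such as subclauses of a learned lemma. They lie between Corollary 4.2 and Theorem 7.1, and it would be useful to know which restrictions still permit relative completeness.
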